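\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\zm}{z_{-i}}

\title{Which Price Impact Functions Guarantee Equilibria\\ in Fire Sale Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fire sale game, agents with overlapping portfolios sell assets under a leverage cap, and a share $\alpha$ of the resulting price drop is charged to their sales. Bertschinger et al.\ proved that, if all agents sell their portfolios evenly, pure equilibria exist and form a complete lattice when $\alpha=1$ or prices are convex. We replace convexity by a strictly weaker condition and show that it is the exact one. For every $\alpha\in(0,1)$, and every class of price functions that is closed under scaling and contains the linear ones, there are two alternatives. Either the class satisfies an explicit slope inequality, and all its games have a non-empty complete lattice of equilibria. Or some four-agent game has no equilibrium, and deciding existence is strongly NP-hard. We prove a similar dichotomy for agents who choose which assets to sell, assuming $\alpha=1$ and continuously differentiable prices with positive derivative. There, exactly the exponential price functions guarantee an equilibrium, and they also guarantee the lattice structure. Linear prices do not.
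\end{abstract}

\section{Introduction}

In the week of August 6, 2007, many quantitative equity funds suffered sudden and heavy losses. \citet{KL} trace the episode to the unwinding of similar leveraged portfolios: sales by some funds depressed the assets of others, who then had to sell as well. The course of such a \emph{fire sale} depends on how prices respond to volume. Of particular concern are markets that absorb the first sales well and become thinner as selling continues. In such a market, the price is a concave function of the amount that remains unsold.

The game-theoretic picture is least complete for these markets. Equilibria are known to exist for convex prices, while for concave prices there is an example without any equilibrium. In this paper, we locate the boundary between the two behaviors.

\subsection{Related Work}

Fire sale games were introduced by \citet{BHKLSW}, building on the market model of \citet{CS}. Each agent sells the same fraction of all her holdings (\emph{even sales}) and maximizes her equity under a leverage cap. A parameter $\alpha\in[0,1]$ specifies how much of the price drop applies to the units sold. Their main result (Theorem~1 there) states that equilibria exist and form a complete lattice if $\alpha=1$ or all price functions are convex. Under the same assumptions, best-response dynamics started without sales converge to the best equilibrium. They also give a game with concave prices and $\alpha=6\cdot10^{-6}$ that has no equilibrium. They leave open the complexity of deciding existence, as well as the characterization of existence for \emph{non-even sales}, where agents choose a separate fraction for each asset.

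Strategic deleveraging has been studied in neighboring models. \citet{BW} use strategic complementarities to analyze banks with one marketable asset. \citet{BK} allow many assets and obtain an equilibrium from Tarski's theorem when markets are sufficiently competitive. \citet{F} and \citet{FE} prove existence of equilibrium liquidations with many assets under a quasi-concavity assumption. In these two papers, a deviating firm evaluates its constraint at the given prices, whereas here it accounts for its own price impact. Exponential price impact is a standard specification, used for instance by \citet{CFS}.

The form of our question is taken from \citet{HK}, who characterize the sets of cost functions that guarantee pure equilibria in weighted congestion games. Exponential functions play a special role there as well. Our positive results use the fixed point theorem of \citet{Z} and the monotone iteration familiar from supermodular games \citep{MR}. The idea of comparing an agent's smallest admissible sale with complete liquidation is due to \citet{BHKLSW}.

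\subsection{Our Contribution}

We first consider even sales with $\alpha\in(0,1)$, and a class of price functions that is closed under scaling and contains the linear ones. We show that a single condition, which we call \emph{$\alpha$-tameness}, decides whether equilibria are guaranteed. Let $D(s)$ be the price drop after an amount $s$ has been sold. For $\alpha\ge1/2$ and continuously differentiable prices, the condition reads
\[
 \alpha D'(t)\le\Bigl(1-(1-\alpha)\frac ut\Bigr)D'(u)\qquad\text{for all }0\le u<t\le1 .
\]
Convex prices correspond to the stronger inequality $D'(t)\le D'(u)$. Definition~\ref{def:tame} gives the condition for all $\alpha\in(0,1)$ and without smoothness.

For a tame class, the equilibria of every game form a non-empty complete lattice, and best-response dynamics started without sales converge to the best of them (Theorem~\ref{thm:lattice}). This covers all convex and many strictly concave functions. The same proof covers every twice continuously differentiable price function with positive derivative, provided that holdings are below an explicit size (Corollary~\ref{cor:small}). For every class that is not tame, there is a four-agent game without equilibrium, and deciding existence is strongly NP-hard (Theorem~\ref{thm:converse}). Hence such a class cannot guarantee existence without also guaranteeing the lattice structure.

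We then consider non-even sales with $\alpha=1$, the case examined by \citet{BHKLSW}, for continuously differentiable prices with positive derivative. The lattice theorem extends to exponential prices, with arbitrary rates, holdings, and leverage cap. Any other price function leads to non-existence and strong NP-hardness (Theorem~\ref{thm:noneven}). In particular, this applies to linear prices and to every other such function with the normalization $p(0)=0$ of the original model. In all our negative results, the leverage cap is a sufficiently large constant.

\section{Preliminaries}

\subsection{The Model}

We use the model of \citet{BHKLSW}, written in terms of the fractions sold. There are finitely many agents $i$ and assets $j$. Agent $i$ has illiquid assets $a_i^I>0$, liabilities $l_i\ge0$, and a share $x_{ij}\ge0$ of asset $j$, where $\sum_ix_{ij}=1$. If an amount $X$ of asset $j$ remains unsold, its price is $p_j(X)$. A \emph{price function} is a continuous, non-decreasing function $p$ on $[0,1]$ with $0\le p(0)<p(1)$. The original model also requires $p(0)=0$, which we allow but do not impose. We call $p$ \emph{linear} if $p(X)=p(1)X$. The \emph{drop function} of $p$ is $D(s)=p(1)-p(1-s)$.

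Agent $i$ sells a fraction $z_i\in[0,1]$ of her portfolio. She \emph{holds} if she sells nothing and \emph{runs} if she sells everything. The initial value of her portfolio and its loss in value are
\[
 V_i=\sum_jx_{ij}p_j(1),\qquad L_i(z)=\sum_jx_{ij}D_j\Bigl(\sum_kx_{kj}z_k\Bigr).
\]
Her remaining assets are worth $a_i=a_i^I+(1-z_i)(V_i-L_i)$, her sales yield $\Delta_i=z_i(V_i-\alpha L_i)$, and her equity is $e_i=a_i+\Delta_i-l_i$. Given a leverage cap $\lambda>1$, her utility is $e_i$ if she runs or if $e_i>0$ and $a_i/e_i\le\lambda$. Otherwise it is $-\infty$. An \emph{equilibrium} is always a pure Nash equilibrium.

A \emph{class} $\cP$ is a non-empty set of price functions that is closed under multiplication by positive constants. An \emph{$(\alpha,\cP)$-game} is a game with parameter $\alpha$ and all price functions in $\cP$. We also write $D\in\cP$ for the drop function of a member of $\cP$.

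\subsection{Basic Properties}

Let $\beta=1-\alpha$. Expanding the definitions gives $e_i=a_i^I+V_i-l_i-c_i$, with the \emph{cost}
\[
 c_i(z)=(1-\beta z_i)L_i(z).
\]
Since $a_i>0$, the leverage constraint is equivalent to $a_i\le\lambda e_i$, that is, to
\begin{equation}\label{eq:constraint}
 g_i(z):=z_iV_i-\mu(z_i)L_i(z)\ \ge\ K_i ,
\end{equation}
where $\mu(z_i)=(\lambda-1)(1-z_i)+\lambda\alpha z_i\in[0,\lambda]$ and $K_i=\lambda l_i-(\lambda-1)(a_i^I+V_i)$. Every real value of $K_i$ arises for suitable $a_i^I$ and $l_i$, so our constructions specify $K_i$ directly.

Thus the set $\BR_i(\zm)$ of best responses consists of the minimizers of $c_i(\cdot,\zm)$ over the \emph{admissible set} $F_i(\zm)=\{1\}\cup\{z_i\mid g_i(z)\ge K_i\}$. We record two immediate facts.
\begin{itemize}
\item[(F1)] The cost $c_i$ is continuous, and it is non-decreasing in $\zm$.
\item[(F2)] The correspondence $F_i$ has non-empty values and a closed graph, and $\zm\le\zm'$ implies $F_i(\zm')\subseteq F_i(\zm)$.
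\end{itemize}

\begin{defn}
A game has the \emph{lattice property} if the following hold.
\begin{enumerate}
\item Its equilibria form a non-empty complete lattice in the point-wise order.
\item Every agent weakly prefers the equilibrium with least sales to all other equilibria.
\item Simultaneous best-response dynamics, started at $z=0$ with ties broken towards least sales, converge to this equilibrium.\hfill$\lhd$
\end{enumerate}
\end{defn}

We call $\BR_i$ \emph{ascending} if, for $\zm\le\zm'$, $w\in\BR_i(\zm)$, and $w'\in\BR_i(\zm')$, we have $w\wedge w'\in\BR_i(\zm)$ and $w\vee w'\in\BR_i(\zm')$. The next lemma is standard. We state it for strategy sets $[0,1]^{d_i}$ so that it also applies to non-even sales.

\begin{lem}\label{lem:lattice}
If (F1) and (F2) hold and every $\BR_i$ is ascending, then the game has the lattice property.
\end{lem}
\begin{proof}
\citet{Z} proved that an ascending correspondence from a non-empty complete lattice to itself has a non-empty complete lattice of fixed points, provided that each value is non-empty and contains the supremum and infimum of each of its non-empty subsets. The sets $\BR_i(\zm)$ are non-empty compact sublattices of a cube, so this applies to $\prod_i\BR_i$.

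Let $\Phi_i(z)$ be the least element of $\BR_i(\zm)$. The map $\Phi$ is monotonic, and $\Phi(z)\le z$ for every equilibrium $z$. Hence the sequence $z^0=0$, $z^{t+1}=\Phi(z^t)$ increases to a limit $z^*$ that lies below every equilibrium. By (F2), $z_i^*\in F_i(\zm^*)$, and every $w\in F_i(\zm^*)$ belongs to all sets $F_i(\zm^t)$. Therefore $c_i(z_i^{t+1},\zm^t)\le c_i(w,\zm^t)$, and passing to the limit shows that $z^*$ is an equilibrium. For any equilibrium $z$ we have $z_i\in F_i(\zm^*)$, so $c_i(z^*)\le c_i(z_i,\zm^*)\le c_i(z)$.
\end{proof}

\subsection{Tame Price Impact}

For $\alpha=0$, running is a dominant strategy, and the case $\alpha=1$ is covered by \citet{BHKLSW}. Until Section~\ref{sec:noneven} we therefore assume $\alpha\in(0,1)$.

\begin{defn}\label{def:tame}
For a class $\cP$, let
\[
 \rho=\sup\bigl\{z\in[0,1)\bigm|(1-\beta z)D(tz)<\alpha D(t)\text{ for some }D\in\cP,\ t\in(0,1]\bigr\}.
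\]
The class is \emph{$\alpha$-tame} if all $D\in\cP$ and $0\le u<t<t+h\le1$ satisfy
\begin{equation}\label{eq:tame}
 \alpha\bigl[D(t+h)-D(t)\bigr]\le\bigl(1-\beta\min\{\rho,u/t\}\bigr)\bigl[D(u+h)-D(u)\bigr].
\end{equation}
\hfill$\lhd$
\end{defn}

Intuitively, an agent who has to sell more than the fraction $\rho$ might as well run. We have $\rho>0$, as one sees by taking $t=1$ and $z$ small. For a linear function, the inequality in the definition of $\rho$ is $(1-z)(\alpha-\beta z)>0$. So if $\cP$ contains the linear functions, then $\rho\ge\min\{1,\alpha/\beta\}$, and $\rho=1$ for $\alpha\ge1/2$.

For continuously differentiable $D$, condition~\eqref{eq:tame} is equivalent to
\begin{equation}\label{eq:tamediff}
 \alpha D'(t)\le\bigl(1-\beta\min\{\rho,u/t\}\bigr)D'(u)\qquad(0\le u<t\le1).
\end{equation}
One direction follows by letting $h\to0$. The other follows by integration, because $(u+v)/(t+v)\ge u/t$ for $v\ge0$.

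\begin{prop}\label{prop:examples}
Consider all convex price functions, together with all continuously differentiable price functions whose derivative is positive, is log-concave, and satisfies $p'(1)\ge\alpha\max p'$. This class is $\alpha$-tame. Conversely, every continuously differentiable member of an $\alpha$-tame class satisfies $p'(1)\ge\alpha\max p'$.
\end{prop}
\begin{proof}
If $p$ is convex, then $D$ is concave, and \eqref{eq:tame} holds because the factor on its right-hand side is at least $\alpha$. If $D'$ is log-concave and $D'(0)\ge\alpha D'(t)$, then
\[
 D'(u)\ge D'(0)^{1-u/t}D'(t)^{u/t}\ge\alpha^{1-u/t}D'(t).
\]
Convexity of $r\mapsto\alpha^r$ gives $\alpha D'(t)\le\alpha^{u/t}D'(u)\le(1-\beta u/t)D'(u)$, which implies \eqref{eq:tamediff}. The converse is the case $u=0$ of \eqref{eq:tamediff}.
\end{proof}

\begin{example}
For $\kappa\in(0,1)$, the function $p(X)=X+\kappa X(1-X)$ is strictly concave. Its multiples and the linear functions form an $\alpha$-tame class if and only if $\kappa\le(1-\alpha)/(1+\alpha)$. By Theorems~\ref{thm:lattice} and~\ref{thm:converse} below, for $\alpha=1/2$ this class guarantees equilibria precisely when $\kappa\le1/3$.\hfill$\lhd$
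\end{example}

\section{Equilibrium Existence and Convergence for Tame Prices}\label{sec:existence}

Fix an $\alpha$-tame class $\cP$ and an $(\alpha,\cP)$-game. We use two consequences of \eqref{eq:tame}. First,
\begin{equation}\label{eq:positive}
 D_j(s)>0\quad\text{for all }s>0 .
\end{equation}
Indeed, if $D_j$ vanished near $0$, then \eqref{eq:tame} with $u=0$ would make it constant, contradicting $p_j(0)<p_j(1)$. Second, let $x=x_{ij}>0$, $0\le a<b\le1$, and $s,h\ge0$ with $s+xb+h\le1$. Since $(s+xa)/(s+xb)\ge a$, we have
\begin{equation}\label{eq:holding}
 \alpha\bigl[D_j(s+xb+h)-D_j(s+xb)\bigr]\le\bigl(1-\beta\min\{\rho,a\}\bigr)\bigl[D_j(s+xa+h)-D_j(s+xa)\bigr].
\end{equation}

For convex prices, \citet{BHKLSW} use that an agent's equity is convex in her own strategy. The following weaker property takes its place.

\begin{lem}\label{lem:three}
Let agent $i$ own a positive share of some asset, fix $\zm$, and write $c=c_i(\cdot,\zm)$. If $0\le r<w<1$ and $r<\rho$, then $c(w)>\min\{c(r),c(1)\}$.
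\end{lem}
\begin{proof}
Write $L=L_i(\cdot,\zm)$ and $S(a,b)=(L(b)-L(a))/(b-a)$. We claim that
\begin{equation}\label{eq:slopes}
 \alpha S(w,1)\le\bigl(1-\beta\min\{\rho,a\}\bigr)S(a,b)\qquad(0\le a<b\le w).
\end{equation}
If $(b-a)/(1-w)$ is rational, cut $[a,b]$ and $[w,1]$ into pieces of a common length $\delta$. Take one piece from each interval. Apply \eqref{eq:holding} to their left endpoints, with $h=x_{ij}\delta$ and with $s$ the amount of asset $j$ sold by the other agents. Multiplying by $x_{ij}$ and summing over $j$ shows that the slopes of $L$ on the two pieces satisfy the inequality in \eqref{eq:slopes}. Averaging over all pairs of pieces gives \eqref{eq:slopes}. The general case follows by continuity in $b$.

Now suppose that $c(w)\le\min\{c(r),c(1)\}$. Then $L(r)\ge c(w)/(1-\beta r)$ and $L(1)\ge c(w)/\alpha$, while $L(w)=c(w)/(1-\beta w)$. Therefore
\begin{equation}\label{eq:contra}
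 \alpha S(w,1)\ \ge\ \frac{\beta c(w)}{1-\beta w}\ \ge\ (1-\beta r)S(r,w).
\end{equation}
In particular, $S(w,1)>0$ by \eqref{eq:positive}. Let $v=(r+w)/2$. Since $\min\{\rho,v\}>r$, inequality~\eqref{eq:slopes} yields
\[
 \alpha S(w,1)\le(1-\beta r)S(r,v)\qquad\text{and}\qquad\alpha S(w,1)<(1-\beta r)S(v,w).
\]
The average of these two inequalities contradicts \eqref{eq:contra}.
\end{proof}

\begin{prop}\label{prop:ascending}
For every agent $i$, the correspondence $\BR_i$ is ascending.
\end{prop}
\begin{proof}
Let $\zm\le\zm'$. Denote the two cost functions of agent $i$ by $c$ and $c'$, and the amounts of asset $j$ sold by the others by $s_j\le s_j'$. Let $w\in\BR_i(\zm)$ and $w'\in\BR_i(\zm')$. Only the case $w'<w$ needs an argument. We may assume that $s_j<s_j'$ for some $j$ with $x_{ij}>0$, since otherwise the two sets of best responses coincide. As running is admissible, $c'(w')\le c'(1)$.

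We first show that $w'<\rho$. Suppose that $\rho\le w'$. For an asset with $x_{ij}>0$, let $u=s_j'+x_{ij}w'$ and $t=s_j'+x_{ij}$. Then $\rho\le w'\le u/t<1$. The definition of $\rho$, together with continuity if $u/t=\rho$, gives
\[
 (1-\beta w')D_j(u)\ \ge\ (1-\beta u/t)D_j(u)\ \ge\ \alpha D_j(t).
\]
If $s_j'>0$, then $w'<u/t$, and the first inequality is strict by \eqref{eq:positive}. This happens for at least one asset. Summing with weights $x_{ij}$ gives $c'(w')>c'(1)$, a contradiction.

Hence $w'<\rho$. By (F2), $w'$ is admissible at $\zm$, so $c(w)\le\min\{c(w'),c(1)\}$. Lemma~\ref{lem:three} now forces $w=1$. Applying \eqref{eq:holding} with $a=w'$, $b=1$, $s=s_j$, and $h=s_j'-s_j$, and summing with weights $x_{ij}$, gives the middle inequality in
\[
 0\ \le\ c(w')-c(1)\ \le\ c'(w')-c'(1)\ \le\ 0 .
\]
So $w'$ and $1$ have the same cost at $\zm$, and also at $\zm'$. Both are therefore best responses to both profiles.
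\end{proof}

Lemma~\ref{lem:lattice} and Proposition~\ref{prop:ascending} yield our first main result.

\begin{thm}\label{thm:lattice}
Let $\alpha\in(0,1)$ and let $\cP$ be an $\alpha$-tame class. Then every $(\alpha,\cP)$-game with even sales has the lattice property.
\end{thm}

The theorem concerns the set of all equilibria, however ties are broken. Its proof also applies to prices that are not tame, if ownership is sufficiently dispersed.

\begin{cor}\label{cor:small}
Consider a game with even sales and $\alpha\in(0,1)$. Suppose that every $p_j$ is twice continuously differentiable with $p_j'>0$, and that
\[
 -x_{ij}\,\frac{p_j''(X)}{p_j'(X)}\le\ln\frac1\alpha\qquad\text{for all $i$, $j$, and $X\in[0,1]$.}
\]
Then the game has the lattice property.
\end{cor}
\begin{proof}
For $x=x_{ij}>0$, the assumption says that $x(\ln D_j')'\le\ln(1/\alpha)$. So for $0\le a<b\le1$,
\[
 \alpha D_j'(s+xb)\le\alpha^{1-(b-a)}D_j'(s+xa)\le\alpha^aD_j'(s+xa)\le(1-\beta a)D_j'(s+xa).
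\]
Integrating over $s$ gives \eqref{eq:holding} with $1$ in place of $\rho$, and \eqref{eq:positive} is clear. With this replacement, the proofs of Lemma~\ref{lem:three} and Proposition~\ref{prop:ascending} need nothing else, because $w'<1$ is automatic.
\end{proof}

\section{Non-Existence and Hardness}\label{sec:converse}

In this section, $\cP$ contains the linear functions and is not $\alpha$-tame. We first find an agent who sells less when others sell more. We then embed her in a game without equilibrium, and use this game as a gadget in a reduction.

\subsection{Non-Monotonic Best Responses}

A \emph{position} is a function $L(z)=C+\sum_kD_k(s_k+x_kz)$ on $[0,1]$ with finitely many terms, where $C\ge0$, $D_k\in\cP$, $s_k\ge0$, $x_k>0$, and $s_k+x_k\le1$. Its cost is $c(z)=(1-\beta z)L(z)$.

\begin{lem}\label{lem:reversal}
There are a position, numbers $h_k\in[0,1-s_k-x_k]$, and $r\in[0,1)$ with the following property. For $\sigma\in\{0,1\}$, let
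\[
 c_\sigma(z)=(1-\beta z)\Bigl(C+\sum_kD_k(s_k+\sigma h_k+x_kz)\Bigr).
\]
Then every minimizer of $c_1$ on $[r,1]$ is strictly smaller than every minimizer of $c_0$ on $[r,1]$.
\end{lem}
\begin{proof}
We distinguish whether or not all positions satisfy
\begin{equation}\label{eq:noint}
 c(w)\ge\min\{c(r),c(1)\}\qquad\text{for all }0\le r<w<1 .
\end{equation}

\emph{Case 1: some position violates \eqref{eq:noint} for some $r$.} After shrinking the $x_k$ slightly, we may assume $s_k+x_k<1$, so that $c$ is defined a little beyond $1$. Let $w\in(r,1)$ be the smallest minimizer of $c$ on $[r,1]$. Since $c(r)>c(w)\ge0$, we have $L(w)\ge L(r)>0$ and hence $c(w)>0$. Choose $\delta>0$ such that $r\le w-\delta$ and such that $c$ is defined and exceeds $c(w)$ on $[1,1+\delta]$. Set $h_k=\delta x_k$. Then $c_0=c$, and for $v\in[w,1+\delta]$,
\[
 c_1(v-\delta)=c(v)\Bigl(1+\frac{\beta\delta}{1-\beta v}\Bigr).
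\]
On this interval the first factor is at least $c(w)>0$, and the second is positive and strictly increasing. So all minimizers of $c_1$ on $[r,1]$ are at most $w-\delta$.

\emph{Case 2: all positions satisfy \eqref{eq:noint}.} Let $D,u,t,h$ violate \eqref{eq:tame}. There is an $r\in[0,u/t]$ with $r<\rho$ and
\begin{equation}\label{eq:violation}
 \alpha\bigl[D(t+h)-D(t)\bigr]>(1-\beta r)\bigl[D(u+h)-D(u)\bigr].
\end{equation}
Indeed, take $r=u/t$ if $u/t<\rho$, and otherwise take $r$ slightly below $\rho$. Let $x=(t-u)/(1-r)$ and $s=(u-rt)/(1-r)\ge0$. Then $s+xr=u$ and $s+x=t$.

Since $r<\rho$, some position $z\mapsto\hat D(\hat tz)$ has a cost $\hat c$ with $\hat c(w)<\hat c(1)$ for some $w\in(r,1)$. By \eqref{eq:noint}, also $\hat c(r)<\hat c(1)$. For $C\ge0$ and $R>0$, consider
\[
 c_\sigma(z)=(1-\beta z)\bigl(C+D(s+\sigma h+xz)+R\hat D(\hat tz)\bigr),\qquad f_\sigma=c_\sigma(r)-c_\sigma(1).
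\]
By \eqref{eq:violation}, $f_0-f_1$ is positive, and it does not depend on $C$ or $R$. Choose $R$ so large that $f_0<0$ for $C=0$. As $f_0$ grows in $C$ at rate $\beta(1-r)>0$, some $C>0$ gives $f_0=0>f_1$. For this $C$, inequality~\eqref{eq:noint} shows that $c_0\ge c_0(1)$ on $[r,1]$. Increasing $C$ by $\eta>0$ adds $\eta\beta(1-z)$ to $c_\sigma(z)-c_\sigma(1)$. For small $\eta$, the point $1$ becomes the unique minimizer of $c_0$ on $[r,1]$. It is not a minimizer of $c_1$, because still $f_1<0$.
\end{proof}

\subsection{A Game without Equilibrium}

Fix any $\lambda\ge3/\alpha$. The \emph{margin} of agent $i$ at $\zm$ is $\max_{z_i}g_i(z_i,\zm)-K_i$. An agent with a negative margin has to run. We call an agent a \emph{switch} if holding is her unique best response whenever her margin is non-negative.

\begin{lem}\label{lem:switch}
An agent $i$ whose portfolio has initial value $U$ becomes a switch if she also receives the entire supply of a new linear asset with initial price $W>(\lambda+1)U$. Her margin is then $-(\lambda-1)L_i(0,\zm)-K_i$.
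\end{lem}
\begin{proof}
Fix $\zm$ and omit it from the notation. We have $L_i(0)\le U$ and $L_i(z)\ge L_i(0)+Wz$. Moreover, $\mu(z)\ge\min\{\lambda-1,\lambda\alpha\}\ge2$ and $\mu(0)-\mu(z)\le\lambda z$. Hence, for $z>0$,
\[
 g_i(z)-g_i(0)\le z(U+W)-2Wz+\lambda zU<0,\qquad c_i(z)-c_i(0)\ge z(\alpha W-\beta U)>0 .
\]
So holding maximizes $g_i$ and is the unique minimizer of $c_i$.
\end{proof}

The new asset does not affect any other agent. From now on, we add such assets without further mention when we declare an agent to be a switch.

\begin{defn}
An \emph{inverter} is a game without equilibrium, together with an agent $B$ and a number $\omega_0>0$, such that changing $K_B$ by at least $\omega_0$ in either direction always yields a game with an equilibrium.\hfill$\lhd$
\end{defn}

\begin{prop}\label{prop:inverter}
Some $(\alpha,\cP)$-game with four agents is an inverter in which $B$ is a switch.
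\end{prop}
\begin{proof}
Take the data of Lemma~\ref{lem:reversal}. The agents are $A$, $B$, $P$, and $Q$, where $B$ and $P$ are switches. We choose $K_P$ so low that $P$ always holds, and $K_Q$ so high that $Q$ always runs.

For each $k$, there is an asset with drop function $D_k/x_k$, of which $A$ owns $x_k$, $B$ owns $h_k$, and $Q$ owns $s_k$. For a small $\eps>0$, there is also a linear asset with initial price $\eps^{-3}$, of which $A$ and $B$ own $\eps^2$ each and $Q$ owns $C\eps$. Agent $P$ owns the remainder of all these assets. The linear asset contributes $C+\eps(z_A+z_B)$ to both $L_A$ and $L_B$. So if $z_B=\sigma\in\{0,1\}$, the cost of $A$ converges uniformly to $c_\sigma$ as $\eps\to0$.

Let $K_A=rV_A$. By \eqref{eq:constraint}, the constraint of $A$ reads $(z_A-r)V_A\ge\mu(z_A)L_A$. The right-hand side is non-negative and bounded independently of $\eps$, while $V_A\ge1/\eps$. Thus $[r+O(\eps),1]\subseteq F_A\subseteq[r,1]$. It follows that, as $\eps\to0$, every accumulation point of best responses of $A$ to $z_B=\sigma$ minimizes $c_\sigma$ on $[r,1]$. The two sets of minimizers are compact. By Lemma~\ref{lem:reversal}, we can therefore fix $\eps$ and $0<\theta^-<\theta^+<1$ such that all best responses of $A$ exceed $\theta^+$ if $B$ holds, and lie below $\theta^-$ if $B$ runs.

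Because of the shared linear asset, the margin of $B$ is strictly decreasing in $z_A$. Choose $K_B$ such that it is positive at $\theta^-$ and negative at $\theta^+$. In an equilibrium, $B$ holds or runs. If she holds, then $z_A>\theta^+$ and she has to run. If she runs, then $z_A<\theta^-$ and she strictly prefers to hold. So there is no equilibrium.

After a sufficiently large change of $K_B$, each of $B$, $P$, and $Q$ has a dominant strategy. Any best response of $A$ then completes an equilibrium.
\end{proof}

\subsection{Deciding Existence}

In hardness statements, $\alpha$ and $\cP$ are fixed. An instance consists of rational numbers, and it lists each price function as a rational multiple of one of finitely many fixed members of $\cP$. Our gadgets have constant size and tolerate small perturbations of their parameters, so we may take these parameters, and $\lambda$, to be rational.

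A \emph{wire} of weight $\omega$ between two switches is a new linear asset with initial price $4\omega/(\lambda-1)$, of which each owns one half. By Lemma~\ref{lem:switch}, wires have the following properties.
\begin{itemize}
\item[(W1)] An agent who shares only wires with others can be made a switch. The sales at the far end of a wire lower her margin by at most its weight, and by exactly its weight if that end runs. These effects add up over her wires.
\item[(W2)] Suppose that wires are attached to agent $B$ of the inverter and that each far end holds or runs. Then her best responses within the inverter are those obtained by adding to $K_B$ a constant plus the total weight of the wires whose far ends run.
\end{itemize}

\begin{lem}\label{lem:hard}
Given an inverter and wires of arbitrary weights that satisfy (W1) and (W2), deciding existence of an equilibrium is strongly NP-hard.
\end{lem}
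\begin{proof}
It is NP-complete to decide whether the vertices of a $3$-uniform hypergraph can be colored with two colors such that no edge is monochromatic \citep{L}. We may assume that there are no isolated vertices. Fix $\omega\ge\omega_0$.

For each edge and each $\nu\in\{0,3\}$, create a copy of the inverter. For each vertex $v$, create a path with one switch for every copy whose edge contains $v$. Each path has at least two switches. Join consecutive switches by wires of weight $3\omega$, and join each switch to agent $B$ of its copy by a wire of weight $\omega$. Give every path switch a margin of $2\omega$ when nobody sells. In a copy with label $\nu$, adjust $K_B$ according to (W2) so that $B$ behaves as in the original inverter when exactly $\nu$ of her three far ends run.

By (W1), the margin of a path switch is at least $\omega$ if her neighbors on the path hold, and at most $-\omega$ if one of them runs. So, whatever happens in the copies, all switches of a path play best responses if and only if they all hold or all run. We interpret these two states as the colors of the vertex.

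If $n$ far ends of a copy with label $\nu$ run, then $K_B$ is in effect changed by $(n-\nu)\omega$. The agents of this copy can therefore all play best responses if and only if $n\ne\nu$. Different copies share no assets. Hence the game has an equilibrium if and only if some coloring has no monochromatic edge. The game has polynomial size, and all its parameters come from a fixed finite set.
\end{proof}

Proposition~\ref{prop:inverter} and Lemma~\ref{lem:hard} give the converse of Theorem~\ref{thm:lattice}.

\begin{thm}\label{thm:converse}
Let $\alpha\in(0,1)$, and let $\cP$ be a class that contains the linear functions and is not $\alpha$-tame. Then, for every $\lambda\ge3/\alpha$, some $(\alpha,\cP)$-game with even sales and four agents has no equilibrium. Moreover, it is strongly NP-hard to decide whether an $(\alpha,\cP)$-game with even sales has an equilibrium.
\end{thm}

\begin{cor}
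Let $\alpha\in(0,1)$ and let $\cP$ be a class that contains the linear functions. For even sales, the following are equivalent: (1) $\cP$ is $\alpha$-tame; (2) every $(\alpha,\cP)$-game has the lattice property; (3) every $(\alpha,\cP)$-game with four agents has an equilibrium.
\end{cor}

\section{Non-Even Sales}\label{sec:noneven}

We now let agent $i$ sell a separate fraction $z_{ij}$ of each asset with $x_{ij}>0$. Here it is more convenient to work with the fractions $y_{ij}=1-z_{ij}$ that she keeps. Let $X_j=\sum_iy_{ij}x_{ij}$. Throughout this section, $\alpha=1$ and price functions are \emph{regular}, that is, continuously differentiable on $[0,1]$ with positive derivative. We call $p$ \emph{exponential} if $p(X)=p(1)e^{-b(1-X)}$ for some $b>0$. A regular $p$ is exponential if and only if its \emph{depth} $q=p/p'$ is constant.

As in \citet[Section~6]{BHKLSW}, we have $a_i=a_i^I+\sum_jy_{ij}x_{ij}p_j(X_j)$ and $e_i=a_i^I-l_i+\sum_jx_{ij}p_j(X_j)$. Running is always admissible. Any other strategy must satisfy $a_i\le\lambda e_i$, which we now write as
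\[
 g_i(y):=\sum_j(\lambda-y_{ij})x_{ij}p_j(X_j)\ \ge\ K_i:=\lambda l_i-(\lambda-1)a_i^I .
\]
Facts (F1) and (F2) hold with the cost $c_i=-e_i$. Margins, switches, and inverters are defined as before. Differentiation gives
\begin{equation}\label{eq:rates}
 \frac{\partial e_i}{\partial y_{ij}}=x_{ij}^2p_j'(X_j)>0,\qquad
 \frac{\partial g_i}{\partial y_{ij}}=(\lambda-\pi_{ij})\frac{\partial e_i}{\partial y_{ij}},\qquad\text{where }\pi_{ij}=y_{ij}+\frac{q_j(X_j)}{x_{ij}} .
\end{equation}
Call a share $x_{ij}$ \emph{large} if $(\lambda-1)x_{ij}>\max q_j$. The next lemma shows that agents prefer to sell assets with a high index $\pi_{ij}$.

\begin{lem}\label{lem:exchange}
If agent $i$ has a non-negative margin, then each of her best responses satisfies the following.
\begin{enumerate}
\item[(a)] We have $g_i\ge K_i$, with equality unless she holds.
\item[(b)] If $y_{ij}>0$ and $y_{ik}<1$, then $\pi_{ij}\le\pi_{ik}$.
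\item[(c)] If $x_{ij}$ is large, then $y_{ij}=1$.
\end{enumerate}
\end{lem}
\begin{proof}
Some strategy satisfies the constraint, and running is the unique minimizer of $e_i$. So every best response satisfies the constraint. If the constraint were slack and some $y_{ij}<1$, she could profitably raise $y_{ij}$. This proves (a).

For (b), suppose that $\pi_{ij}>\pi_{ik}$. Lower $y_{ij}$ and raise $y_{ik}$ such that their contributions to $e_i$ change at rates $-1$ and $1+\eta$. By \eqref{eq:rates}, $g_i$ changes at rate $\pi_{ij}-\pi_{ik}+\eta(\lambda-\pi_{ik})$. For small $\eta>0$, both $e_i$ and $g_i$ increase, a contradiction. For (c), a large share has $\pi_{ij}<\lambda$, so raising $y_{ij}$ increases both $e_i$ and $g_i$.
\end{proof}

\begin{prop}\label{prop:exp}
If all price functions are exponential, then the game has the lattice property.
\end{prop}
\begin{proof}
Fix agent $i$. Since depths are constant, $\pi_{ij}=\pi_j(y_{ij})$ is a strictly increasing function of $y_{ij}$ alone. Let $v$ and $v'$ be the fractions kept in best responses to $y_{-i}$ and $y_{-i}'$, where $y_{-i}'\le y_{-i}$. We claim that $v'\le v$.

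If the margin at $y_{-i}'$ is negative, then $v'=0$. Otherwise $v'$ satisfies the constraint at $y_{-i}'$, and hence also at $y_{-i}$. Suppose that $v_j'>v_j$. Then $v_k'<v_k$ for some $k$, since otherwise $v'$ would be a better response to $y_{-i}$ than $v$. Applying Lemma~\ref{lem:exchange}(b) to $v$ and to $v'$ gives the contradiction
\[
 \pi_k(v_k)\le\pi_j(v_j)<\pi_j(v_j')\le\pi_k(v_k')<\pi_k(v_k).
\]
This proves the claim. Taking $y_{-i}'=y_{-i}$ shows that best responses are unique. So $\BR_i$ is ascending, and Lemma~\ref{lem:lattice} applies.
\end{proof}

If the depth is not constant, sales by others can change which asset an agent prefers to sell. We show that this suffices to destroy all equilibria.

\begin{prop}\label{prop:nonexp}
Let $p$ be regular and not exponential. Then there is an inverter with at most five agents in which all price functions are multiples of $p$ and a share of $1/2$ is large.
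\end{prop}
\begin{proof}
Normalize $p(1)=1$. We choose $\lambda$ and $0<X^-<X^+<1$ in one of two ways.

\emph{Case 1.} There are such points with $q(X^-)<q(X^+)$. Then choose $\lambda$ such that the shares $1/2$ and $X^+-X^-$ are large.

\emph{Case 2.} Otherwise, $q$ is non-increasing and not constant. Choose $\lambda$ such that $1/2$ is large. Take a compact interval in $(0,1)$ on which $q$ is not constant and subdivide it finely. One of the pieces $[X^-,X^+]$, of length $\delta$, then satisfies
\begin{equation}\label{eq:case2}
 q(X^-)>q(X^+),\qquad\lambda p(X^-)>(\lambda-1)p(X^+),\qquad2\delta<X^+,\qquad2\lambda\delta<q(1)=\min q .
\end{equation}

In both cases, a \emph{wire} is now an asset with price function $W'p$ that is owned in halves by two agents. As halves are large, an owner maximizes her $g_i$ by keeping her half. If the other owner sells his half, her margin falls by $(\lambda-1)W'(p(1)-p(1/2))/2$. We call this number the weight of the wire.

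\emph{The common part.} Asset~1 has price function $p$, and Asset~2 has price function $Wp$. Agent $A$ owns $\eps$ of Asset~1 and $\gamma\eps$ of Asset~2, and we denote her strategy by $(y_1,y_2)$. Choose $\gamma$ such that $q(1/2)/\gamma$ lies strictly between $q(X^-)$ and $q(X^+)$. Choose $W$ with $\gamma Wp(1/2)=4\lambda$, and let $K_A=4\lambda(\lambda-1/2)\eps$. As before, extreme values of $K_P$ and $K_Q$ make an agent $P$ always hold and an agent $Q$ always run. Agent $P$ owns one half of Asset~2, and $Q$ owns all shares that we do not assign. Below, $o(1)$ refers to $\eps\to0$, uniformly in the strategies.

Suppose that the agents other than $A$ keep $X+o(1)$ of Asset~1, where $X\in\{X^-,X^+\}$, and $1/2+o(1)$ of Asset~2. Then
\[
 (g_A-K_A)/\eps=(\lambda-y_1)p(X)+4\lambda(1/2-y_2)+o(1).
\]
For small $\eps$, this is positive at $y_2=0$ and negative at $y_2=1$. By Lemma~\ref{lem:exchange}(a), every best response has
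\begin{equation}\label{eq:y2}
 y_2=\frac12+\frac{(\lambda-y_1)p(X)}{4\lambda}+o(1)\in(0,1).
\end{equation}
Furthermore, $\eps\pi_{A1}=q(X)+o(1)$ and $\eps\pi_{A2}=q(1/2)/\gamma+o(1)$. By Lemma~\ref{lem:exchange}(b), we get exactly $y_1=0$ if $X$ is the point with the larger depth, and exactly $y_1=1$ if it is the other point.

\emph{Completing Case 1.} Of Asset~1, agent $P$ owns $X^-$ and agent $B$ owns $X^+-X^-$. By Lemma~\ref{lem:exchange}(c), $B$ is a switch. Agent $A$ responds with $y_1=0$ if $B$ holds and with $y_1=1$ if $B$ runs. The margin of $B$ is $(\lambda-1)(X^+-X^-)p(X^++\eps y_1)-K_B$. Choose $K_B$ such that it is negative at $y_1=0$ and positive at $y_1=1$. Then there is no equilibrium. After a large change of $K_B$, all agents but $A$ have dominant strategies, so an equilibrium exists.

\emph{Completing Case 2.} A fifth agent $T$ converts a run of $B$ into a small sale of Asset~1. Of this asset, $P$ owns $X^+-2\delta$ and $T$ owns $2\delta$. Agent $B$ owns $\eps$ of Asset~2. If $T$ keeps an amount $k\in[0,2\delta]$ of Asset~1, then this asset contributes $\psi(k)+o(1)$ to $g_T$, where
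\[
 \psi(k)=(2\lambda\delta-k)\,p(X^+-2\delta+k).
\]
By \eqref{eq:case2}, we have $\psi'=(2\lambda\delta-k-q)p'<0$. Join $B$ and $T$ by a wire of weight $\omega>\psi(\delta)-\psi(2\delta)$. Choose $K_T$ such that, when $T$ keeps her half of the wire,
\[
 g_T-K_T=\begin{cases}\psi(k)-\psi(\delta)+o(1)&\text{if $B$ runs,}\\ \psi(k)-\psi(\delta)+\omega+o(1)&\text{if $B$ keeps her half.}\end{cases}
\]
In both situations the margin of $T$ is positive, so she keeps her half. By Lemma~\ref{lem:exchange}(a), she responds with $k=\delta+o(1)$ in the first situation and with $k=2\delta$ in the second. Hence $A$ faces $X=X^-$ and $X=X^+$, respectively. By \eqref{eq:y2}, her response is
\begin{align*}
 y_1&=0,& y_2&=\frac12+\frac{\lambda p(X^-)}{4\lambda}+o(1)&&\text{if $B$ runs,}\\
 y_1&=1,& y_2&=\frac12+\frac{(\lambda-1)p(X^+)}{4\lambda}+o(1)&&\text{if $B$ keeps her half.}
\end{align*}
By \eqref{eq:case2}, the first limit of $y_2$ exceeds the second. Let $\theta$ be their midpoint and fix a small $\eps$. When $T$ keeps her half, the margin of $B$ is a strictly increasing function of $y_2$. Choose $K_B$ such that it vanishes at $\theta$.

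In an equilibrium, by Lemma~\ref{lem:exchange}(c), either $B$ has a negative margin and runs, or she has a non-negative margin and keeps her half. In the first case $y_2>\theta$, and in the second $y_2<\theta$. Both contradict the sign of her margin.

After a large change of $K_B$, holding or running is dominant for $B$. Fix the corresponding value of $y_1$ from the display above, and let $T$ play a best response. Her problem does not depend on $y_2$. Any best response of $A$ then reproduces this value of $y_1$, so we obtain an equilibrium.
\end{proof}

\begin{thm}\label{thm:noneven}
Consider non-even sales with $\alpha=1$, and let $\cP$ be a class of regular price functions.
\begin{enumerate}
\item If all members of $\cP$ are exponential, then every $(1,\cP)$-game has the lattice property.
\item Otherwise, some $(1,\cP)$-game with at most five agents has no equilibrium, and it is strongly NP-hard to decide whether a $(1,\cP)$-game has one.
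\end{enumerate}
\end{thm}
\begin{proof}
By Propositions~\ref{prop:exp} and~\ref{prop:nonexp}, only hardness remains to be shown. We use the wires from the last proof. By Lemma~\ref{lem:exchange}(c), an agent with a non-negative margin keeps her halves of all wires. In particular, an agent who owns only wires is a switch. Since $e_i$ and $g_i$ are additive over assets, (W1) and (W2) follow, and Lemma~\ref{lem:hard} applies.
\end{proof}

If $p(0)=0$, then $q(0)=0<q(1)$, so Case~1 of Proposition~\ref{prop:nonexp} applies. Thus every regular price function of the original model, including the linear one, yields a game with four agents, two assets, and no equilibrium.

\section{Discussion and Conclusions}

With even sales, a market may become thinner during a fire sale without endangering the existence of equilibria. Tameness specifies exactly how much thinner, and how quickly. With non-even sales and $\alpha=1$, the requirement on regular prices is far stricter, since any variation in depth can redirect sales from one asset to another. In both settings, the classes we consider either have the full lattice structure or an intractable existence problem.

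Several questions remain open. Our negative results use a sufficiently large leverage cap, and we do not know whether the characterizations change for a fixed cap close to $1$. We have not treated non-even sales with $\alpha<1$. Finally, we prove NP-hardness but not membership in NP, and it would be interesting to determine the exact complexity for piecewise linear prices.

\begin{thebibliography}{99}

\bibitem[Bertschinger et~al.(2022)]{BHKLSW}
N.~Bertschinger, M.~Hoefer, S.~Krogmann, P.~Lenzner, S.~Schuldenzucker, and L.~Wilhelmi.
Equilibria and convergence in fire sale games. arXiv:2206.14429, 2022.

\bibitem[Braouezec and Kiani(2023)]{BK}
Y.~Braouezec and K.~Kiani.
A generalized Nash equilibrium problem arising in banking regulation: An existence result with Tarski's theorem. \emph{Operations Research Letters}, 51, 2023.

\bibitem[Braouezec and Wagalath(2019)]{BW}
Y.~Braouezec and L.~Wagalath.
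Strategic fire-sales and price-mediated contagion in the banking system. \emph{European Journal of Operational Research}, 274, 2019.

\bibitem[Cifuentes et~al.(2005)]{CFS}
R.~Cifuentes, G.~Ferrucci, and H.~S. Shin.
Liquidity risk and contagion. \emph{Journal of the European Economic Association}, 3, 2005.

\bibitem[Cont and Schaanning(2017)]{CS}
R.~Cont and E.~Schaanning.
Fire sales, indirect contagion and systemic stress testing. Norges Bank Working Paper, 2017.

\bibitem[Feinstein(2017)]{F}
Z.~Feinstein.
Financial contagion and asset liquidation strategies. \emph{Operations Research Letters}, 45(2):109--114, 2017.

\bibitem[Feinstein and El-Masri(2015)]{FE}
Z.~Feinstein and F.~El-Masri.
The effects of leverage requirements and fire sales on financial contagion via asset liquidation strategies in financial networks. arXiv:1507.01847, 2015.

\bibitem[Harks and Klimm(2012)]{HK}
T.~Harks and M.~Klimm.
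On the existence of pure Nash equilibria in weighted congestion games. \emph{Mathematics of Operations Research}, 37(3):419--436, 2012.

\bibitem[Khandani and Lo(2011)]{KL}
A.~E. Khandani and A.~W. Lo.
What happened to the quants in August 2007? Evidence from factors and transactions data. \emph{Journal of Financial Markets}, 14, 2011.

\bibitem[Lov\'asz(1973)]{L}
L.~Lov\'asz.
Coverings and colorings of hypergraphs. In \emph{Proc.\ 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem[Milgrom and Roberts(1990)]{MR}
P.~Milgrom and J.~Roberts.
Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58(6):1255--1277, 1990.

\bibitem[Zhou(1994)]{Z}
L.~Zhou.
The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games and Economic Behavior}, 7(2):295--300, 1994.

\end{thebibliography}

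\end{document}
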